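# WHEN DOES DYNAMIC TIME WARPING ALIGN NOISY CURVES?

Claude

*Autonomous unpublished manuscript*

Dynamic time warping is commonly applied directly to noisy measurements, whereas its asymptotic theory concerns curves that have first been smoothed. We study the algorithm itself. Two Lipschitz curves which differ by a time warp are each observed at $n$ equidistant points, with independent normal errors of standard deviations $\sigma\ge\tau$. For the classical quadratic cost, the worst-case mean squared misfit of the aligned curves is shown to have the exact order
$$\min\{1,\ (\sigma^2/n)^{2/3}+n^{-2}+\sigma\tau+\tau^2\log n\}$$
for all $n$, $\sigma$ and $\tau$. The warp is recovered for all such curves without flat pieces if and only if $\sigma^2/n$, $\sigma\tau$ and $\tau^2\log n$ tend to zero. At fixed positive noise levels we derive the variational problem which the algorithm solves in the limit. In it the noise acts as a convex penalty on the slope. We also show that, under a slope constraint, every nondegenerate local cost with a fixed window and at most quadratic growth is inconsistent at such noise levels. This happens for every continuous shape, on an open dense set of admissible warps.

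*AMS subject classifications.* Primary 62G08; secondary 62G20, 60K35.

*Key words and phrases.* Curves, shift functions, dynamic time warping, consistency, minimax risk, first-passage percolation.

## 1. Introduction

Two recordings of the same phenomenon seldom keep the same time. One child reaches the pubertal spurt before another, and one speaker dwells on a vowel which another passes over quickly. Before such curves are compared or averaged, their time axes have to be matched. A standard tool is dynamic time warping [Sakoe and Chiba (1978)]. Given two sequences $x$ and $y$, it computes
$$D(x,y)=\min_w\sum_{(i,j)\in w}(x_i-y_j)^2\tag{1}$$
over monotone lattice paths $w$, and it reports the minimizing path as the alignment.

Wang and Gasser (1997) asked under what circumstances this method yields a meaningful shift function, and how it behaves when the data are noisy. They replaced (1) by a variational problem in continuous time with a new cost function, applied it to kernel estimates of the curves, and derived pointwise limit distributions. Their questions remained open for (1) itself.

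One might expect the noise to average out, since (1) is a sum of many terms. However, there are exponentially many paths, and the best one saves a fixed amount per observation by matching the errors of one curve with those of the other. The saving depends on the slope of the path, so it competes with the signal. There is also a second effect. A single outlying observation can be matched with a long stretch of the other curve, and this hides a real discrepancy.

We determine the size of both effects for Lipschitz curves with independent normal errors of standard deviations $\sigma\ge\tau$. The first contributes $\sigma\tau$ to the worst-case risk and the second contributes $\tau^2\log n$. The remaining terms of the risk are unavoidable for any method. Thus (1) attains the minimax rate, with no tuning parameter, when one curve is observed without error. When both curves have the same noise level, it is consistent for all curves without flat pieces exactly when $\sigma^2\log n\to0$.

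For fixed positive noise levels we identify the limit of the algorithm. We also show that, under a slope constraint, no nondegenerate cost of at most quadratic growth which uses a fixed number of neighboring observations is consistent.

We now describe earlier work. Consistency results for nonparametric registration of noisy curves mostly smooth the data first [Kneip and Gasser (1992), Wang and Gasser (1997, 1999), Chakraborty and Panaretos (2021)], or build a kernel into the criterion [Bhaumik, Srivastava and Sengupta (2015)]. Bigot and Gendre (2013) obtain minimax rates for the mean of randomly translated curves. The inconsistency results of Bigot and Charlier (2011) and Devilliers, Allassonnière, Trouvé and Pennec (2017) also come from aligning noise. They concern the estimation of a template from a growing number of curves, whereas here two curves are sampled ever more densely.

For (1), Jain and Schultz (2017) prove that the optimal path is unique for almost all data, and Duy and Takeuchi (2022) give inference for the distance conditionally on the selected path. Vohl (2026) finds, in simulations and in pulsar data, that clusters based on time warping follow the noise level more than the shape. We know of no earlier risk bound or consistency criterion for the path in (1) in the present model.

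Our limit theorem uses ideas from probability. Subadditivity for random sequence alignment goes back to Chvátal and Sankoff (1975). Variational limits for optimal paths in inhomogeneous media are due to Deuschel and Zeitouni (1995) and Calder (2015), among others. The exclusion of strongly tilted alignments by counting and large deviations appears in Houdré and Matzinger (2016).

Section 2 introduces the model and the algorithms. Section 3 gives the risk and the conditions for consistency. Section 4 treats fixed noise levels. All proofs are in the Appendix.

## 2. Dynamic time warping

A *shift function* is an increasing homeomorphism of $[0,1]$. Let $\mathcal F$ be the set of pairs $(f,g)$ of 1-Lipschitz functions on $[0,1]$ such that $f=g\circ u$ for some shift function $u$. Let $\mathcal F_0$ be the subset in which $g$ is not constant on any interval. We observe
$$X_i=f(i/n)+\sigma\varepsilon_i,\qquad Y_j=g(j/n)+\tau\eta_j,\qquad 1\le i,j\le n.\tag{2}$$
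Here $n\ge2$, and the $\varepsilon_i$ and $\eta_j$ are independent standard normal variables. The less noisy curve serves as the reference, so $0\le\tau\le\sigma$ throughout. The supremum norm is written $\|\cdot\|$.

### 2.1. The classical cost function

A *warping path* for sequences of lengths $p$ and $q$ runs from the cell $(1,1)$ to the cell $(p,q)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. We call $i$ the column and $j$ the row of the cell $(i,j)$.

Let $\hat w$ attain $D(X,Y)$, with ties broken by any measurable rule, and let $j(i)$ be the lowest row of $\hat w$ in column $i$. The estimated shift function is
$$\hat u(t)=j(\lceil nt\rceil)/n\quad(0<t\le1),\qquad \hat u(0)=0 .$$
The quality of an alignment $v$ is measured by the misfit of the true curves,
$$L(v)=\int_0^1\{g(v(t))-f(t)\}^2\,dt\le1 .$$
If $g$ is increasing with slope bounded away from zero, $L(v)$ is equivalent to $\int(v-u)^2$.

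### 2.2. Local cost functions with a slope constraint

Many variants of (1) have been proposed. We define a *local scheme* by the following two ingredients, neither of which depends on $n$.

(i) A finite set of steps with positive integer coordinates. It contains $(1,1)$, a unique step $\mathbf a$ of least slope and a unique step $\mathbf b$ of greatest slope. The slope of $\mathbf a$ is less than 1 and that of $\mathbf b$ is greater than 1.

(ii) An integer $R$ and, for each step $\mathbf s$, a measurable function $c_{\mathbf s}$ with $|c_{\mathbf s}(z)|\le C(1+|z|^2)$. Taking the step $\mathbf s$ from $(i,j)$ costs
$$c_{\mathbf s}(X_{i-R},\dots,X_{i+R},Y_{j-R},\dots,Y_{j+R}),$$
where observations outside the sample are set to zero.

The scheme selects a path of least total cost from $(1,1)$ to $(n,n)$. Its estimate $\hat u$ is the polygon through $(0,0)$ and the vertices of this path divided by $n$.

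Write $\mathbf a^k\mathbf b^k$ for $k$ steps $\mathbf a$ followed by $k$ steps $\mathbf b$. This path runs along the border of the admissible parallelogram. We call the scheme *degenerate* if, for every $k$ and Lebesgue almost all values of the observations involved, $\mathbf a^k\mathbf b^k$ is optimal between its endpoints. Such a scheme is useless, because a fixed extreme path is optimal whatever the data.

A scheme is nondegenerate as soon as the costs of $\mathbf{ab}$ and $\mathbf{ba}$ differ on a set of positive measure. Indeed, these two costs have equal expectations when $f$ and $g$ are constant. The slope-constrained schemes of Sakoe and Chiba (1978), with absolute or squared differences, are examples. The definition also allows step penalties, smoothing over a fixed number of points, and difference quotients as in Keogh and Pazzani (2001).

## 3. Risk and consistency

In this section $\hat u$ is the estimator of Section 2.1. We first note that a small misfit forces a small timing error. In particular, $u$ is unique for pairs in $\mathcal F_0$.

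**LEMMA 3.1.** *Let $(f,g)\in\mathcal F_0$, and let $v_k:[0,1]\to[0,1]$ be nondecreasing. If $L(v_k)\to0$, then $\|v_k-u\|\to0$.*

Put
$$\psi_n=(\sigma^2/n)^{2/3}+n^{-2},\qquad R_n=\min\{1,\ \psi_n+\sigma\tau+\tau^2\log n\}.$$

**THEOREM 3.1.** *There are absolute constants $0<c<C$ such that the following holds in model (2), for all $n\ge2$ and $0\le\tau\le\sigma$.*

(a) *Classical dynamic time warping satisfies*
$$cR_n\le\sup_{(f,g)\in\mathcal F}E\,L(\hat u)\le CR_n .$$

(b) *Every estimator $\tilde u$ satisfies $\sup_{\mathcal F}E\,L(\tilde u)\ge c\min\{1,\psi_n\}$.*

The next result concerns fixed pairs of curves.

**THEOREM 3.2.** *Let the noise levels $\sigma_n\ge\tau_n\ge0$ in (2) depend on $n$. Then $\|\hat u-u\|\to0$ in probability for every $(f,g)\in\mathcal F_0$ if and only if*
$$\sigma_n^2/n\to0,\qquad\sigma_n\tau_n\to0,\qquad\tau_n^2\log n\to0 .$$

To repair the method, it is enough to smooth one of the two curves.

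**PROPOSITION 3.1.** *Let $(f,g)\in\mathcal F$, and let $\tilde g$ be a 1-Lipschitz estimate of $g$ which is independent of $X$. If $Y_j$ is replaced by $\tilde g(j/n)$ in the definition of $\hat u$, then*
$$E\,L(\hat u)\le C\{\psi_n+E\|\tilde g-g\|^2\}$$
*for an absolute constant $C$.*

**REMARKS.** (a) For $\tau=0$ the algorithm attains the minimax rate at every noise level, without knowing $\sigma$.

(b) For $\sigma=\tau$ the risk has order $\min\{1,\sigma^2\log n+n^{-2}\}$. Once the discretization error is negligible, denser sampling makes the order of the worst-case risk larger.

(c) Let $\sigma>0$ be fixed, and let the reference be the average of $m$ perfectly aligned recordings, so that $\tau=\sigma/\sqrt m$. The first effect then contributes $\sigma^2/\sqrt m$, although the variance of the reference is $\sigma^2/m$. Consistency on $\mathcal F_0$ requires $m/\log n\to\infty$. The rate $n^{-2/3}$ requires $m$ of order at least $n^{4/3}$.

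(d) The lower bounds use piecewise linear curves, and shift functions whose slopes lie between two positive absolute constants.

(e) Let $\bar g$ average $Y$ over bins of about $k$ points, and put $\tilde g(y)=\inf_x\{\bar g(x)+|x-y|\}$. This function is 1-Lipschitz, and
$$E\|\tilde g-g\|^2\le E\|\bar g-g\|^2\le C(k^2/n^2+\tau^2k^{-1}\log n).$$
At fixed noise levels, Proposition 3.1 with the best $k$ gives the risk $O\{(\log n/n)^{2/3}\}$.

## 4. Asymptotics at a fixed noise level

From now on $\sigma\ge\tau>0$ are fixed.

### 4.1. The classical cost function

In this subsection the sample sizes may differ. We observe $Y_j=g(j/N)+\tau\eta_j$ for $j\le N$, where $N/n\to r\in(0,\infty)$, and we put $\hat u(t)=j(\lceil nt\rceil)/N$.

Locally, the two curves look like constants which differ by some amount $d$. Define
$$T_d(p,q)=D\big((d+\sigma\varepsilon_i)_{i\le p},\ (\tau\eta_j)_{j\le q}\big).$$

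**LEMMA 4.1.** *There is a continuous function $\Phi(d;p,q)$ on $\mathbf R\times[0,\infty)^2$, convex and positively homogeneous in $(p,q)$, such that $T_d(p_n,q_n)/n\to\Phi(d;p,q)$ in $L^1$ whenever $p_n/n\to p>0$ and $q_n/n\to q>0$. It satisfies*
$$0\le\Phi(d;p,q)\le\sigma^2p+\tau^2q,\qquad \Phi(d;p,q)\le\Phi(0;p,q)+d^2(p+q).\tag{3}$$

Let $\Gamma$ be the set of curves $\gamma=(x,y):[0,2]\to[0,1]^2$ with nondecreasing coordinates and $x(s)+y(s)=s$. It is compact in the supremum norm. A warping path $w$ defines an element $\gamma_w$ of $\Gamma$, the polygon through $(0,0)$ and the points $(i/n,j/N)$ with $(i,j)\in w$. Put
$$J(\gamma)=\int_0^2\Phi\big(f(x(s))-g(y(s));\ x'(s),\ r\,y'(s)\big)\,ds .$$

**THEOREM 4.1.** *Let $f$ and $g$ be any continuous functions. Then $J$ attains its minimum $J^*$ on $\Gamma$. In probability, $D(X,Y)/n\to J^*$, and the distance from $\gamma_{\hat w}$ to the set of minimizers of $J$ tends to zero. If $r=1$, then*
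$$\sigma^2/50\le J^*\le\sigma^2+\tau^2 .\tag{4}$$

If $f=g\circ u$ with $u\in C^1$, the graph of $u$ has cost $\int_0^1\phi(ru'(t))\,dt$, where $\phi(s)=\Phi(0;1,s)$. Let $\mathcal E$ be the set of $s>0$ which have no neighborhood on which $\phi$ is affine. This set depends only on $\tau/\sigma$.

**THEOREM 4.2.** (a) *There is an absolute constant $\kappa$ such that $\mathcal E$ meets $[1/\kappa,\kappa]$.*

(b) *Let $g$ be Lipschitz and $f=g\circ u$, where $u$ is a $C^1$ shift function. Suppose that $\min u'<s/r<\max u'$ for some $s\in\mathcal E$. Then $P(\|\hat u-u\|>\beta)\to1$ for some $\beta>0$.*

**REMARKS.** (a) For equal sample sizes, no $C^1$ shift function with $\min u'<1/\kappa$ and $\max u'>\kappa$ is recovered. For any sampling ratio $r$ in the nonempty set $\mathcal E$, no $C^1$ shift function other than the identity is recovered. Both statements hold for every Lipschitz shape, however small the fixed noise is.

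(b) Wang and Gasser (1997) put a convex penalty on $u'$ and chose it to vanish on a wide range of slopes, since a strictly convex penalty could displace the solution. In (1) the noise supplies a convex penalty of its own, and the user cannot choose it.

(c) By (4), the limiting distance per observation is within an absolute factor of $\sigma^2$, however similar or dissimilar the curves are. This offers an explanation for findings like those of Vohl (2026), who used a variant of (1). The upper bound relies on outliers, so it may set in only at very large $n$ when the noise is small.

### 4.2. Other cost functions

We return to $N=n$ and consider the local schemes of Section 2.2. Let $\mathcal U$ be the set of $C^\infty$ shift functions whose derivative lies strictly between the slopes of $\mathbf a$ and $\mathbf b$. We give $\mathcal U$ the supremum norm.

**THEOREM 4.3.** *Fix a nondegenerate local scheme, noise levels $\sigma\ge\tau>0$ and a continuous function $g$. There is an open dense subset of $\mathcal U$ with the following property. If $u$ belongs to it and $f=g\circ u$ in (2), then for some $\beta>0$ and all large $n$,*
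$$P(\|\hat u-u\|\le\beta)\le e^{-\beta n}.$$

The cost may be designed with full knowledge of $g$, $\sigma$ and $\tau$. The theorem does not apply to the estimator of Wang and Gasser (1997), whose smoothing window contains a growing number of observations. It shows that this growth cannot be replaced by a better choice of fixed local cost.

### 4.3. Conclusions

In model (2), classical dynamic time warping is rate optimal for aligning a noisy curve with a clean reference. With two curves at fixed positive noise levels it is inconsistent, and smoothing the reference restores consistency.

We have not determined the set $\mathcal E$. We expect that $\mathcal E=(0,\infty)$, which amounts to strict convexity of a first-passage limit shape with dependent weights. For equal sample sizes, Theorem 4.2 therefore does not decide the case of shift functions whose slope stays close to 1. Dependent or nonnormal errors are not treated.

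## APPENDIX A

**Proofs.** In A.1–A.4, $c$ and $C$ are positive absolute constants which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(EZ^2)^{1/2}$.

### A.1. Auxiliary results

Two warping paths can be joined by a diagonal step. Hence, for concatenated sequences,
$$D(xx',yy')\le D(x,y)+D(x',y').\tag{5}$$

Let $a\in\mathbf R^p$ and $b\in\mathbf R^q$ be deterministic, with $|a_i-b_j-d|\le\omega$ for all $i,j$. A path has at most $p+q$ cells, so the triangle inequality gives
$$\big|D(a+\sigma\varepsilon,b+\tau\eta)^{1/2}-T_d(p,q)^{1/2}\big|\le\omega\sqrt{p+q}.\tag{6}$$
When $d=0$ we also have
$$E\,D(a+\sigma\varepsilon,b+\tau\eta)\le E\,T_0(p,q)+(p+q)\omega^2 .\tag{7}$$
To see this, use the lexicographically first path which attains $T_0(p,q)$. It is unchanged when $(\varepsilon,\eta)$ is replaced by $(-\varepsilon,-\eta)$, so the cross term has mean zero.

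If $\xi_1,\dots,\xi_k$ are independent standard normal variables and $z\in\mathbf R$, then
$$E\min_{j\le k}(\xi_j-z)^2\le Ce^{2z^2}k^{-2}.\tag{8}$$
This follows by integration from the bound $P(|\xi_1-z|>t)\le\exp(-cte^{-z^2})$. For $t\le2|z|+2$, that bound holds because
$$P(|\xi_1-z|\le t)\ge c\min(t,1)e^{-(|z|+1)^2/2}\ge c'te^{-z^2}.$$
For larger $t$, it holds because $P(|\xi_1|>t/2)\le e^{-t^2/8}\le e^{-t/4}$.

Let $S_p$ be the largest absolute sum of the $\varepsilon_i$ over a subinterval of $\{1,\dots,p\}$, and define $S'_q$ in the same way from $\eta$. Doob's inequality gives $\|S_p\|_2\le4\sqrt p$.

The first lemma bounds the saving which can be made by matching errors.

**LEMMA A.1.** *Let $M_{p,q}$ be the maximum of $|\sum_{i\in I}\varepsilon_i\eta_{j(i)}|$ over intervals $I\subset\{1,\dots,p\}$ and nondecreasing maps $j:I\to\{1,\dots,q\}$. Then $\|M_{p,q}\|_2\le Cp^{3/4}q^{1/4}$.*

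**PROOF.** Condition on $\eta$. For $k\ge1$, let $q_k$ be the number of rows with $k-1\le|\eta_j|<k$. These rows contribute a sum $\sum_j\eta_j\sum_{i\in I_j}\varepsilon_i$, where the $I_j$ are $q_k$ disjoint ordered intervals, possibly empty.

For each choice of intervals, this sum is centered normal with variance at most $k^2p$. There are at most $\binom{p+2q_k}{p}$ choices, and
$$\log\binom{a+b}{a}\le a\log(1+b/a)+b\log(1+a/b)\le2\sqrt{ab}.$$
The maximum of the absolute values of these sums therefore has conditional $L^2$ norm at most $Ckp^{3/4}q_k^{1/4}$. By Jensen's inequality, its unconditional norm is at most $Ckp^{3/4}\{qP(|\eta_1|\ge k-1)\}^{1/4}$. Sum over $k$. □

The second lemma shows that outliers can absorb a discrepancy $d$, and that a saving of order $\sigma\tau$ per observation does occur.

**LEMMA A.2.** *Let $0<\tau\le\sigma$.*

(a) *For positive integers $p,q,k$ with $q\ge2k$,*
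$$E\,T_d(p,q)\le p\sigma^2+q\tau^2+Ck(\sigma^2+d^2)+Ce^{2d^2/\tau^2}\Big(\frac{p\tau^2}{k^2}+\frac{q\sigma^2}{p^2}\Big).$$

(b) $E\,T_0(3,2)\le3\sigma^2+2\tau^2-\sigma\tau/10$.

(c) *For all $m\ge1$,* $E\,T_0(m,m)\le m(\sigma^2+\tau^2-\sigma\tau/100)+C\sigma^2$.

**PROOF.** Write $x_i=d+\sigma\varepsilon_i$ and $y_j=\tau\eta_j$.

(a) Let $j_1$ and $j_2$ minimize $|y_j-d|$ among the first $k$ and the last $k$ rows, respectively. Let $i^*$ minimize $|x_i|$. Use the path made of straight pieces through
$$(1,1),\ (1,j_1),\ (i^*,j_1),\ (i^*,j_2),\ (p,j_2),\ (p,q).$$
The first and last pieces together have expected cost at most $2k(d^2+2\sigma^2)$.

Let $I$ be the set of columns before $i^*$, or the set of columns after $i^*$. Let $b$ be $d-y_{j_1}$ or $d-y_{j_2}$ accordingly. The horizontal piece over $I$ costs
$$\sum_{i\in I}(\sigma\varepsilon_i+b)^2\le\sigma^2\sum_{i\in I}\varepsilon_i^2+\sigma^2S_p^2/p+2pb^2 .$$
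In the same way, the middle piece costs at most $\tau^2|\eta|^2+\tau^2(S'_q)^2/q+2qx_{i^*}^2$. Take expectations and apply (8).

(b) Match $x_1$ with $y_1$, $x_3$ with $y_2$, and $x_2$ with the nearer of $y_1$ and $y_2$. The variables $y_1-y_2$ and $2x_2-y_1-y_2$ are independent, so the expected cost is
$$3(\sigma^2+\tau^2)-\tfrac12E|y_1-y_2|\,E|2x_2-y_1-y_2|=3(\sigma^2+\tau^2)-\tfrac2\pi\tau\sqrt{2\sigma^2+\tau^2}.$$
The function $\frac2\pi\sqrt{2+\rho^2}-\rho$ is decreasing and exceeds $1/10$ at $\rho=1$. Take $\rho=\tau/\sigma$.

(c) By (5), we may use $\lfloor m/6\rfloor$ rectangles of size $3\times2$, followed by one rectangle with both sides at least $m/2$. Apply (b) to the former. Apply (a) to the latter, with $d=0$ and an absolute constant $k$ so large that $C/k^2\le1/150$. Since $1/60-1/150=1/100$, this proves the claim for $m\ge4k$. For $m<4k$, use the diagonal path and enlarge $C$. □

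### A.2. Proof of Lemma 3.1

By Helly's theorem, every subsequence has a further subsequence which converges pointwise to a nondecreasing $v$. By bounded convergence, $g\circ v=f$ on a set $H$ of full measure.

Fix $t\in(0,1)$. Since $f$ is continuous, its variation on $[0,t]$ can be computed from points of $H$. It is therefore at most the variation of $g$ on $[0,v(t)]$. It also equals the variation of $g$ on $[0,u(t)]$. The variation of $g$ on $[0,y]$ is finite and strictly increasing in $y$, so $v(t)\ge u(t)$.

The same argument on $[t,1]$ gives $v(t)\le u(t)$. By monotonicity, $v=u$ on all of $[0,1]$. Finally, pointwise convergence of monotone functions to a continuous function on $[0,1]$ is uniform. □

### A.3. Proof of the upper bound in Theorem 3.1 and of Proposition 3.1

Since $L\le1$, we may assume $\sigma^2\le n$. We first construct a cheap path.

Put $\ell=\max\{1,\lfloor\sqrt{n\sigma}\rfloor\}\le n$. Divide the columns into blocks $(a_{k-1},a_k]$ with lengths in $[\ell,2\ell)$, and let $b_k=\max\{1,\lceil nu(a_k/n)\rceil\}$. In block $k$, the path follows row $b_{k-1}$ as far as the column with the smallest $|\varepsilon_i|$. There it climbs to row $b_k$, which it follows to the end of the block.

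For each cell $(i,j)$ of the path in block $k$, the point $j/n$ is within $1/n$ of $u([a_{k-1}/n,a_k/n])$. Hence $|g(j/n)-f(i/n)|\le3\ell/n$. The path depends only on the $|\varepsilon_i|$, so all cross terms in its cost have mean zero. It has at most $2n$ cells and at most $n$ vertical steps. By (8),
$$E\,D(X,Y)\le n\sigma^2+Cn\big(\sigma^2/\ell^2+\ell^2/n^2+\tau^2\big)\le n\sigma^2+Cn(\psi_n+\tau^2).\tag{9}$$
The last step uses $\sigma/n=(\sigma^2/n)^{1/2}(n^{-2})^{1/4}\le\psi_n$.

Now consider the optimal path, and put $h_i=g(j(i)/n)-f(i/n)$. Then
$$(X_i-Y_{j(i)})^2=\sigma^2\varepsilon_i^2-2\sigma\varepsilon_ih_i-2\sigma\tau\varepsilon_i\eta_{j(i)}+(h_i+\tau\eta_{j(i)})^2 .\tag{10}$$
The sum of the left-hand sides is at most $D(X,Y)$, and the last term is at least $h_i^2/2-\tau^2\eta_{j(i)}^2$. The vector $h$ lies in the set $\mathcal H$ of vectors whose largest absolute entry and total variation are at most 2. Hence
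$$\tfrac14|h|^2\le D(X,Y)-\sigma^2|\varepsilon|^2+2\sigma\tau M_{n,n}+n\tau^2\max_j\eta_j^2+U,\tag{11}$$
where
$$U=\sup_{h\in\mathcal H}\{2\sigma\langle\varepsilon,h\rangle-\tfrac14|h|^2\}.$$

We bound $U$ by the usual chaining and peeling argument [van de Geer (2000)]. We may assume $\sigma>0$. For any probability measure $Q$, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\delta)$ balls of radius $\delta$ in $L^2(Q)$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. Elements of $\mathcal H$ are differences of bounded monotone vectors, so the same bound holds for $\mathcal H$ in the norm $|h|/\sqrt n$.

Let $Z(t)=\sup\{\langle\varepsilon,h\rangle:h\in\mathcal H,\ |h|^2\le nt^2\}$. Dudley's entropy integral gives $\|Z(t)\|_2\le C\sqrt{nt}$. Put $t_k=2^k(\sigma^2/n)^{1/3}$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$,
$$EU\le2\sigma EZ(t_0)+\sum_{k\ge0}E\big(2\sigma Z(2t_k)-nt_k^2/4\big)_+\le C\sigma\sqrt{nt_0}+C\sum_{k\ge0}\frac{\sigma^2}{t_k}\le Cn\psi_n .$$

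Take expectations in (11), and use (9), Lemma A.1 and $E\max_j\eta_j^2\le C\log n$. Since $L(\hat u)\le2|h|^2/n+2n^{-2}$, the upper bound in Theorem 3.1 follows.

For the proposition, condition on $\tilde g$ and put $e=\|\tilde g-g\|$. We may assume $e\le1$. The same cheap path gives (9) with $e^2$ in place of $\tau^2$. The vector with entries $\tilde h_i=\tilde g(j(i)/n)-f(i/n)$ lies in $\mathcal H$ and satisfies (11) with $\tau=0$. Finally, $|h_i|\le|\tilde h_i|+e$. □

### A.4. Proof of the lower bounds in Theorem 3.1 and of Theorem 3.2

**PROOF OF THEOREM 3.1(b).** Take $g(y)=y/2$ and $u(t)=t+\sum_{k\le m}\theta_k\Lambda_k(t)$, where $\theta\in\{0,1\}^m$. Here $\Lambda_k$ is the tent function on $[(k-1)/m,k/m]$ with slopes $\pm1/2$. All these pairs belong to $\mathcal F$.

Changing one $\theta_k$ changes $f$ by a function with squared integral $cm^{-3}$. For $m\le n$, the Kullback–Leibler divergence between the two laws is at most $Cn/(\sigma^2m^3)$. It is zero if $m=n$.

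Choose $m=\min\{n,\lceil(n/\sigma^2)^{1/3}\rceil\}$, with $m=n$ if $\sigma=0$. The divergences are then bounded by an absolute constant. By Assouad's lemma [Tsybakov (2009), Theorem 2.12], every estimator of $\theta$ has maximal expected Hamming loss at least $cm$. Apply this to the $\theta$ whose $f$ is nearest in $L^2$ to $g\circ\tilde u$. The maximal risk of $\tilde u$ is thus at least $cm^{-2}\ge c'\min\{1,\psi_n\}$. □

For the remaining terms we use a pair whose true shift function runs close to two sides of the square, where little can be saved by matching errors.

Let $0<\delta<1/10$. Let $f_0$ be piecewise linear with values $0,1,0,1$ at the knots $0,\,1-\delta,\,1-\delta/2,\,1$. Let $g_0$ be piecewise linear with the same values at the knots $0,\,\delta/2,\,\delta,\,1$. Then $f_0=g_0\circ u$, where $u$ is piecewise linear and maps the first set of knots to the second. We have
$$u(1-\delta)=\delta/2,\qquad f_0(x)=g_0(x+\delta)\quad(0\le x\le1-\delta).\tag{12}$$
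For $0<A\le\delta/2$, the pair $(Af_0,Ag_0)$ belongs to $\mathcal F_0$. Put $V=\max\{\sigma\tau,\tau^2\log n\}$.

**LEMMA A.3.** *There are absolute constants $\delta$, $K\ge3$ and $c>0$ with the following property. Suppose that*
$$n\ge K,\qquad 0<\tau\le\sigma\le n\tau/K,\qquad 0<A^2\le\min\{\delta^2/4,\ V/400\},$$
*with $A>0$. Then, for $(f,g)=(Af_0,Ag_0)$, we have $P\{\hat u(1-\delta)>\delta\}\ge c$.*

**PROOF.** The constants $C$ below do not depend on $\delta$ or $K$. We shall choose $\delta$ small and then $K$ large. Put
$$Q=\sigma^2|\varepsilon|^2+\tau^2|\eta|^2,\qquad G=\frac{Q-D(X,Y)}{n\sigma\tau},\qquad B=\{\hat u(1-\delta)\le\delta\}.$$

*Step 1.* We show that $EG\ge1/1000$ if $K$ is large enough, depending on $\delta$.

Suppose first that $V=\sigma\tau$. By (7) with $\omega=A$ and Lemma A.2(c),
$$EG\ge\frac1{100}-\frac{C\sigma}{n\tau}-\frac{2A^2}{\sigma\tau}\ge\frac1{200}-\frac CK .$$

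Suppose next that $V=\tau^2\log n$, so that $\sigma\le\tau\log n$. Put $m=\lfloor\sqrt n\rfloor$. Place $\lfloor n/(4m)\rfloor$ squares of side $m$ corner to corner, beginning at $(\lfloor n/4\rfloor,\lfloor n/4\rfloor+\lfloor\delta n\rfloor)$. Complete them to a chain from $(0,0)$ to $(n,n)$ by $m$ rectangles before and $m$ rectangles after, all with sides between $\sqrt n/6$ and $2\sqrt n$. The chain partitions the columns and the rows. The curves have Lipschitz constant $2A/\delta$, and we put
$$\omega=\frac{CA}{\delta\sqrt n}\le\frac{C\sigma\sqrt{\log n}}{\delta\sqrt n}.$$

On each square, $|f(i/n)-g(j/n)|\le\omega$ by (12). By (7) and Lemma A.2(c), the expected optimal cost of the square is at most
$$m(\sigma^2+\tau^2-\sigma\tau/100)+C\delta^{-2}\sigma^2 .$$

On each of the other rectangles, $f(i/n)-g(j/n)$ is within $\omega$ of a constant $d$ with $|d|\le A$. In particular $e^{2d^2/\tau^2}\le n^{1/8}$. Use Lemma A.2(a) with $k=\lfloor n^{1/4}\rfloor$, and then (6). If the rectangle has sides $p$ and $q$, its expected optimal cost is at most
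$$p\sigma^2+q\tau^2+C\delta^{-2}\sigma^2n^{1/4}\log n .$$

Add these bounds by (5), and use $\sigma^2\le\sigma\tau\log n$. For large $n$ this gives
$$EG\ge1/500-C\delta^{-2}n^{-1/4}\log^2n,$$
which completes Step 1.

*Step 2.* We bound $G$ from above. The vector $h$ in (10) has entries bounded by $A$ and variation at most $6A$. Summation by parts shows that, for every interval $I$ of columns,
$$\sum_{i\in I}(X_i-Y_{j(i)})^2\ge\sigma^2\sum_{i\in I}\varepsilon_i^2-2\sigma\tau\sum_{i\in I}\varepsilon_i\eta_{j(i)}-14\sigma AS_n .\tag{13}$$
An analogous inequality holds with rows and columns interchanged. Put $W=14A(\sigma S_n+\tau S'_n)/(n\sigma\tau)$. Then
$$\|W\|_2^2\le\frac{CA^2}{n\tau^2}\le C\max\Big\{\frac1K,\frac{\log n}n\Big\}\le\delta^2$$
for large $K$. Taking all columns in (13) and using Lemma A.1, we get $\|G_+\|_2\le C$.

We claim that $E(G1_B)\le C\delta^{1/4}$. Let $i_0=\lceil(1-\delta)n\rceil$. On $B$ we have $j(i)\le\delta n$ for all $i\le i_0$.

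If $\tau\le\sqrt\delta\,\sigma$, take all columns in (13) and split the middle sum at $i_0$. On $B$,
$$G\le\frac{\tau|\eta|^2}{n\sigma}+\frac2n(M'+M'')+W,$$
where $M'$ and $M''$ are distributed as $M_{n,\lfloor\delta n\rfloor}$ and $M_{n-i_0,n}$.

If $\tau>\sqrt\delta\,\sigma$, apply (13) to the columns $i\le i_0$, and its analogue to the rows $j>\delta n$. On $B$, the cells of the path in these rows lie in columns $i\ge i_0$. They are distinct from the cells $(i,j(i))$ with $i\le i_0$, which lie in lower rows. Hence, on $B$,
$$G\le\frac{\sigma}{n\tau}\sum_{i>i_0}\varepsilon_i^2+\frac{\tau}{n\sigma}\sum_{j\le\delta n}\eta_j^2+\frac2n(M'+M''')+W,$$
where $M'''$ is distributed as $M_{n,n-i_0+1}$.

In both cases the right-hand side is nonnegative. By Lemma A.1, its expectation is at most $C\delta^{1/4}$ when $K\ge2/\delta$. This proves the claim.

*Step 3.* The two steps and the Cauchy–Schwarz inequality give
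$$1/1000\le EG\le C\delta^{1/4}+C\,P(B^c)^{1/2}.$$
Choose $\delta$ so that $C\delta^{1/4}\le1/2000$, and then choose $K$. □

**PROOF OF THE LOWER BOUND IN THEOREM 3.1(a).** In view of part (b), it is enough to bound the maximal risk from below by $c\min\{1,V\}$. We may assume $\tau>0$.

If $n<K$, this follows from (b), because $\psi_n\ge K^{-2}$. If $\sigma>n\tau/K$, then
$$V\le K^2\sigma^2/n,\tag{14}$$
so $\min\{1,V\}\le K^2\min\{1,\psi_n\}$, and (b) suffices again.

Otherwise, apply Lemma A.3 with the largest permitted $A$. By (12) and Lemma 3.1, there is an absolute $c>0$ such that $\int(g_0\circ v-f_0)^2\ge c$ for every nondecreasing $v$ with $v(1-\delta)>\delta$. Thus
$$E\,L(\hat u)\ge cA^2\ge c'\min\{1,V\}.\qquad\square$$

**PROOF OF THEOREM 3.2.** Sufficiency follows from Theorem 3.1 and Lemma 3.1.

For necessity, suppose first that $\sigma_n^2/n$ is bounded away from zero along a subsequence. Take two pairs in $\mathcal F_0$ with the same $g$ and different shift functions. Along the subsequence, their laws have bounded Kullback–Leibler divergence. No test can separate them with errors tending to zero, so no estimator is consistent for both.

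Suppose next that $\sigma_n^2/n\to0$, but $V\ge b>0$ along a subsequence. By (14), we have $\sigma_n\le n\tau_n/K$ eventually along it. Lemma A.3 applies with the fixed value $A^2=\min\{\delta^2/4,b/400\}$. For this fixed pair, $P(\|\hat u-u\|>\delta/2)\ge c$ for all large $n$ in the subsequence. □

### A.5. Proof of Lemma 4.1

For positive integers $p$ and $q$, inequality (5) and the subadditive ergodic theorem [Kingman (1968)] show that $T_d(kp,kq)/k$ converges in $L^1$ to a constant $\Phi(d;p,q)\le E\,T_d(p,q)$.

Extend $\Phi$ to positive rationals by homogeneity. It is subadditive by (5), and hence convex. Lemma A.2(a), with its parameter $k$ of the order of the square root of the side lengths, gives the first bound in (3).

A bounded convex function on the rational points of an open segment has a unique continuous extension to the closed segment. This defines $\Phi(d;\cdot)$ on the closed quadrant. By (6) and the first bound in (3),
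$$|\Phi(d;p,q)-\Phi(d';p,q)|\le2\sigma|d-d'|(p+q),\tag{15}$$
so $\Phi$ is jointly continuous. The second bound in (3) follows from (7).

For general $(p_n,q_n)$, fix a small $\beta>0$. Choose a strictly smaller and a strictly larger rectangle, each a multiple of a fixed integer vector, whose sides differ from $p_n$ and $q_n$ by at most $\beta n$. Apply (5) to each of the two nested pairs. The corner rectangles left over have expected cost $O(\beta n)$. Let $n\to\infty$ and then $\beta\to0$. □

### A.6. Proof of Theorem 4.1

Constants may now depend on $f,g,r,\sigma$ and $\tau$. For a rectangle $H\subset[1,n]\times[1,N]$ with $p_H$ columns and $q_H$ rows, define $T_d(H)$ from the errors indexed by $H$. We claim that, for fixed $d$,
$$\max_H\{\Phi(d;p_H,q_H)-T_d(H)\}_+=o_P(n).\tag{16}$$

To prove this, extend the error sequences to all integers and put $b=\lfloor\beta n\rfloor$. Enlarge $H$ on each of its four sides by between $b$ and $2b$ lines, so that the enlarged rectangle $H'$ has its corners in $b\mathbf Z^2$.

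The lower left and upper right corner rectangles can be crossed by paths which use each row and each column at most twice. By the law of large numbers, with probability tending to 1 all such crossings cost at most $C\beta n$. Then (5) gives $T_d(H)\ge T_d(H')-C\beta n$. The number of possible $H'$ is bounded for fixed $\beta$, and Lemma 4.1 applies to each of them. Letting $\beta\to0$ and using the uniform continuity of $\Phi$ on bounded sets proves (16).

For $\gamma\in\Gamma$ put $s_k=2k/m$ and $d_k=f(x(s_k))-g(y(s_k))$. Let $\Delta_kx$ and $\Delta_ky$ be the increments over $[s_{k-1},s_k]$, and define the continuous functional
$$J_m(\gamma)=\sum_{k=1}^m\Phi(d_k;\Delta_kx,r\Delta_ky).$$
By Lebesgue's differentiation theorem and bounded convergence, $J_m\to J$ pointwise. We now show that there is a deterministic sequence $\omega_m\to0$ such that the following three statements hold for each $m$.

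(i) $J_m\le J+\omega_m$ on $\Gamma$. This follows from (15), the uniform continuity of $f$ and $g$, and Jensen's inequality.

(ii) Uniformly over warping paths $w$,
$$\mathrm{cost}(w)/n\ge J_m(\gamma_w)-\omega_m-o_P(1).$$
Indeed, group the cells of $w$ according to the interval $(s_{k-1},s_k]$ which contains $i/n+j/N$. Each group is a warping path for a rectangle with sides $n\Delta_kx+O(1)$ and $N\Delta_ky+O(1)$. On that rectangle, replace $f(i/n)-g(j/N)$ by the multiple of $1/m$ nearest to $d_k$. Only finitely many such multiples occur, so (6), (16) and (15) give the claim.

(iii) For each fixed $\gamma$,
$$D(X,Y)/n\le J_m(\gamma)+\omega_m+o_P(1).$$
If all increments of $\gamma$ are positive, this follows from (5), (6) and Lemma 4.1. Such curves are dense in $\Gamma$, and $J_m$ is continuous.

By (i), $J=\sup_m(J_m-\omega_m)$. Thus $J$ is lower semicontinuous and attains its minimum. By (iii), $D(X,Y)/n\le J^*+o_P(1)$.

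Let $F\subset\Gamma$ be closed and $t<\min_FJ$. Finitely many of the open sets $\{J_m-\omega_m>t\}$ cover $F$. By (ii), all paths with $\gamma_w\in F$ cost at least $n(t-o_P(1))$. Taking $F=\Gamma$ proves the convergence of $D(X,Y)/n$. Taking for $F$ the complement of an open neighborhood of the minimizers proves the assertion about $\hat w$.

The upper bound in (4) follows from (3). For the lower bound, condition on $Y$ and fix a nondecreasing map $i\mapsto j(i)$. The sum $\sum_i(X_i-Y_{j(i)})^2/\sigma^2$ is noncentral chi-square, and hence stochastically at least $\chi_n^2$. Chernoff's bound gives $P(\chi_n^2\le n/50)\le(e/50)^{n/2}$. There are at most $2^{n+N}$ maps, and $4\sqrt{e/50}<1$. □

### A.7. Proof of Theorem 4.2

(a) Put $\Psi(s)=\{\sigma^2+\tau^2s-\phi(s)\}/(\sigma\tau)$, which is nonnegative by (3). Lemma A.2(b) gives $\Psi(2/3)\ge1/30$.

Keep one cell of a path in each column, or one in each row, and apply Lemma A.1. This gives
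$$\phi(s)\ge\sigma^2-C\sigma\tau s^{1/4},\qquad\phi(s)\ge\tau^2s-C\sigma\tau s^{3/4},$$
with $C$ absolute. Since $\min\{s\tau/\sigma,\sigma/\tau\}\le\sqrt s$, it follows that $\Psi(s)\le C(s^{1/4}+s^{3/4})$.

Suppose that $\kappa\ge2$ and that $\mathcal E$ misses $[1/\kappa,\kappa]$. Then $\Psi$ is affine on this interval, so
$$1/30\le\Psi(2/3)\le\Psi(1/\kappa)+\Psi(\kappa)/\kappa\le C\kappa^{-1/4}.$$
This is false for a large absolute $\kappa$.

(b) Choose $b>0$ and intervals $I_1,I_2$ of the same length $\ell>0$, with $ru'\le s-2b$ on $I_1$ and $ru'\ge s+2b$ on $I_2$. For $0<t\le b/r$, define a shift function $v$ by
$$v'=u'+t(1_{I_1}-1_{I_2}).$$
Then $\|g\circ v-f\|=O(t)$. Identify $u$ and $v$ with their graphs, and let $\phi'$ be the right derivative of $\phi$. By (3) and convexity,
$$J(v)\le\int_0^1\phi(rv')+O(t^2)\le J(u)-\ell rt\{\phi'(s+b)-\phi'(s-b)\}+O(t^2).$$

The term in braces is positive because $s\in\mathcal E$. Hence the graph of $u$ is not a minimizer, and it has positive distance from the compact set of minimizers. If $\|\hat u-u\|\le\beta$, then $\gamma_{\hat w}$ is within $O(\beta)+o(1)$ of this graph. For small $\beta$, the result follows from Theorem 4.1. □

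### A.8. Proof of Theorem 4.3

We show that optimal paths avoid sharp corners when both curves are constant. We then transfer this to the actual curves by a change of measure.

Fix $u_0\in\mathcal U$. Put $z_0=(1/2,u_0(1/2))$ and $\mu=g(u_0(1/2))$. Let $P_0$ be the law of the data when both curves are equal to the constant $\mu$.

By nondegeneracy, there is a $k$ such that $\mathbf a^k\mathbf b^k$ fails to be optimal on a set of positive measure. Replacing $\mathbf a^k\mathbf b^k$ by an optimal path with the same endpoints therefore saves an amount whose $P_0$-expectation $\lambda$ is positive.

Let $\delta$ and $h$ be small and positive. Constants below do not depend on $\delta$, $h$ or $n$. Put
$$z_1=z_0+h\mathbf a,\qquad z_2=z_1+h\mathbf b,\qquad H=hn .$$
Call a path of the scheme a *corner segment* if it starts within $\delta H$ of $nz_0$, has a vertex within $\delta H$ of $nz_1$, and ends within $\delta H$ of $nz_2$.

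The linear form $\det(\mathbf a,\cdot)$ vanishes at $\mathbf a$ and is at least 1 on every other step. Hence at most $C\delta H$ steps before the middle vertex differ from $\mathbf a$. Similarly, at most $C\delta H$ later steps differ from $\mathbf b$.

For small $\delta$, a corner segment thus has at most $3H$ steps, and each of $\mathbf a$ and $\mathbf b$ occurs at least $H/2$ times. Count the starting points, the lengths of the two parts, and the positions and types of the exceptional steps. For large $n$ there are at most $\exp\{CH\delta\log(1/\delta)\}$ corner segments.

Given a corner segment $w$, rearrange its steps deterministically so that it begins with $l=\lfloor H/(2k)\rfloor$ copies of $\mathbf a^k\mathbf b^k$. Then replace each copy by an optimal path with the same endpoints. The resulting path $w'$ has the same endpoints as $w$. Under $P_0$, the expected cost of a step does not depend on its position, so
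$$E_0\{\mathrm{cost}(w)-\mathrm{cost}(w')\}=l\lambda .$$

Each of the two costs is a sum of at most $3H$ terms with uniformly subexponential tails, where a replaced copy counts as one term. Every step advances both indices. Terms which are at least $2R+2$ places apart therefore depend on disjoint sets of observations. Split each sum into $2R+2$ sums of independent terms and apply Bernstein's inequality. For large $n$,
$$P_0\{\mathrm{cost}(w)\le\mathrm{cost}(w')\}\le e^{-c_1H},$$
where $c_1>0$ does not depend on $\delta$ or $h$.

Let $B$ be the event that $\mathrm{cost}(w)\le\mathrm{cost}(w')$ for some corner segment $w$. Fix $\delta$ so small that the union bound gives $P_0(B)\le e^{-c_1H/2}$ for large $n$.

Let $\mathcal U_h$ be the open set of $u\in\mathcal U$ whose graph has vertical distance less than $\delta h/2$ from each of $z_0,z_1,z_2$. Let $u\in\mathcal U_h$ and $f=g\circ u$. The event $B$ depends on at most $CH$ observations, whose design points are within $Ch$ of the corresponding coordinates of $z_0$.

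The functions in $\mathcal U$ are uniformly Lipschitz. The means of these observations therefore differ from $\mu$ by at most some $\omega(h)$, which does not depend on $u$ and tends to zero with $h$. The Cauchy–Schwarz inequality, applied to their likelihood ratio, gives
$$P(B)\le P_0(B)^{1/2}\exp\{CH\omega(h)^2/\tau^2\}\le e^{-c_1hn/8}$$
for all sufficiently small $h$ and all large $n$.

If $\|\hat u-u\|\le\delta h/4$ and $n$ is large, the selected path contains a corner segment. That segment is optimal between its endpoints, so $B$ occurs. Thus every $u\in\mathcal U_h$ has the asserted property, with $\beta=h\min\{\delta/4,c_1/8\}$.

Finally, $\mathcal U_h$ contains a function within $O(h)$ of $u_0$. To construct one, follow $u_0$ up to $z_0$. Continue with a slope just above that of $\mathbf a$ as far as the abscissa of $z_1$, and with a slope just below that of $\mathbf b$ as far as the abscissa of $z_2$. Then continue to $(1,1)$ with derivative $u_0'+O(h)$, and smooth the corners. The union of the sets $\mathcal U_h$, over all $u_0$ and all sufficiently small $h$, is therefore open and dense. □
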